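# Inverse Generalized Tension Problems and the Limits of Their Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

On a digraph with positive arc multipliers $\gamma$, a *generalized tension* assigns to each arc $a=(v,v')$ the value $\gamma_a\pi_{v'}-\pi_v$, where $\pi$ is a node potential. The *inverse maximum tension problem* asks for the cheapest change of the arc bounds, in weighted rectilinear norm, that makes a given tension maximal on a distinguished arc. For unit multipliers, Güler showed that this is a shortest path problem. We determine how much of this result survives for general multipliers.

We prove that the problem is strongly NP-hard, even on series-parallel graphs with unit weights. Nevertheless, an instance of length $L$ can be approximated within $1+\varepsilon$ in time $f(\varepsilon)L^{1/(2\varepsilon)+O(1)}$. Under the $k$-SUM conjecture, the exponent cannot be lowered to $1/(2\varepsilon)-1$ for any fixed $\varepsilon<1/3$. Finally, we treat linear monotropic programs whose objective involves $d$ given variables and whose constraints involve at most two further variables each. Here we obtain an approximation scheme with exponent $O(d/\varepsilon)$. Under the Exponential Time Hypothesis, this order is optimal for every $d$ and all sufficiently small $\varepsilon$. A special case is a polynomial time approximation scheme for the smallest infeasible subsystem of a linear system with two variables per inequality.

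**Keywords:** inverse problems, generalized tensions, approximation schemes, infeasible subsystems, monotropic programming

## 1 Introduction

The data of an optimization model are often less reliable than an observed solution. An *inverse optimization problem* takes the solution as given and asks for the smallest correction of the data that makes it optimal. If costs are corrected, the $L_1$ inverse of a linear program is again a linear program (Ahuja and Orlin [2]). If bounds are corrected, one must decide which of them become tight, and the difficulty of this choice depends on the constraint matrix.

Yang *et al.* [20] solve the inverse maximum flow problem in polynomial time. Güler and Hamacher [11] prove that the capacity inverse minimum cost flow problem is NP-hard under the $L_1$ norm. Tayyebi and Deaconu [19] prove NP-hardness for inverse generalized maximum flows under sum-type distances. For tensions, Güler [10, Lemma 10 and Theorem 12] reduces the inverse maximum tension problem to a shortest path problem. She also studies cost modifications in monotropic programs, and concludes that her combinatorial results do not depend on total unimodularity, naming generalized flows and tensions as examples. Our aim is to find out how far the shortest path result extends in this direction. We know of no earlier hardness or approximation result for its generalized version.

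Let $G=(N,A)$ be a connected digraph without loops, with $n$ nodes, $m$ arcs and multipliers $\gamma_a>0$. Parallel arcs are allowed. A vector $\theta\in\mathbb R^A$ is a *generalized tension* if there is a $\pi\in\mathbb R^N$ with $\theta_a=\gamma_a\pi_{v'}-\pi_v$ for all $a=(v,v')\in A$. One arc $a_0=(s,t)$ is distinguished, and every other arc has bounds $\ell_a\le u_a$ and a weight $w_a>0$. We assume that the maximum of $\theta_{a_0}$ subject to these bounds is finite.

Given a generalized tension $\hat\theta$ within the bounds, the *inverse maximum generalized tension problem* (IMaxGT) is

$$
\begin{aligned}
\text{Minimize}\quad&\sum_{a\ne a_0}w_a\big(|\hat\ell_a-\ell_a|+|\hat u_a-u_a|\big)\\
\text{subject to}\quad&\hat\theta\text{ maximizes }\theta_{a_0}\text{ among the generalized tensions with }\hat\ell\le\theta\le\hat u .
\end{aligned}\tag{1}
$$

Infinite bounds are left unchanged, and all other data are rational. We write $L$ for the binary length of an instance and OPT for its optimal value. Throughout, $0<\varepsilon\le1$.

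We show that IMaxGT is strongly NP-hard but has a polynomial time approximation scheme (PTAS). Under the $k$-SUM conjecture, the best exponent of $L$ for a $(1+\varepsilon)$-approximation is

$$\frac1{2\varepsilon}\pm O(1).$$

The hardness arises because a cheapest solution may be a path whose multipliers have a prescribed product. The scheme replaces this path by two paths, one with a larger and one with a smaller product, which differ only on a short segment.

The same idea applies to a larger class of monotropic programs (Rockafellar [17]) and to smallest infeasible subsystems. Finding such a subsystem is hard to approximate for general linear systems (Amaldi *et al.* [3]). For difference constraints it is polynomially solvable (Subramani [18]), and the weighted version has a fully polynomial scheme (Caskurlu *et al.* [4]). We obtain a PTAS for all weighted systems with two variables per inequality.

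Several tools are taken from earlier work:

- the circuits of gain graphs (Zaslavsky [21]) and the rounding of path lengths (Hassin [12]);
- the meet-in-the-middle method of Horowitz and Sahni [13], which Abboud and Lewi [1] apply to paths of prescribed weight;
- enumeration followed by the rounding of a basic solution, as in Frieze and Clarke [7];
- for the lower bounds, the prime encoding of Subset Product [9], the grouping of variables into lists as in [16], superimposed codes [15], and the rank-preserving matrices of Gabizon and Raz [8].

Section 2 gives a combinatorial formulation of IMaxGT. Section 3 proves the lower bounds, and Section 4 presents the approximation scheme. Section 5 extends both to monotropic programs. Section 6 lists the questions that remain.

## 2 Inverse Maximum Generalized Tension Problem under $L_1$ Norm

For unit multipliers, Güler [10] shows that an optimal solution tightens the bounds along one $s$–$t$ path. We first identify what replaces this path.

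Define a network $(N,E)$ in which every arc $e$ has a *gain* $g_e>0$ and a *price* $p_e\ge0$.

- A finite upper bound of $a=(v,v')$ gives an arc $(v,v')$ with gain $\gamma_a$ and price $w_a(u_a-\hat\theta_a)$.
- A finite lower bound of $a=(v,v')$ gives an arc $(v',v)$ with gain $1/\gamma_a$ and price $w_a(\hat\theta_a-\ell_a)$.
- The *return arc* $r=(t,s)$ has gain $1/\gamma_{a_0}$ and price $0$.

For $e=(v,v')$ let $\chi_e=g_e\mathbf 1_{v'}-\mathbf 1_v\in\mathbb R^N$. A *circulation* is a vector $y\ge0$ with $\sum_e y_e\chi_e=0$. Thus $y_e$ units enter $e$, then $g_ey_e$ units leave it, and flow is conserved at every node.

Walks are directed, may repeat arcs and may be empty. The gain $g(P)$ of a walk is the product of the gains of its arcs, and its price $p(P)$ is the sum of their prices, both counted with multiplicity. For a set $F\subseteq E$ we write $p(F)=\sum_{e\in F}p_e$.

**Definition 1.** A set $F\subseteq E$ is a ***certificate*** if it contains the support of a circulation $y$ with $y_r>0$.

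**Lemma 2.** *IMaxGT is equivalent to finding a certificate of minimum price.*

**Proof:** By linear programming duality, $\hat\theta$ is optimal for bounds that it satisfies if and only if the objective vector is a nonnegative combination of the outer normals of the tight bounds. The objective vector $\gamma_{a_0}\mathbf 1_t-\mathbf 1_s$ is a positive multiple of $-\chi_r$. The outer normal of a bound is a positive multiple of the corresponding $\chi_e$. Hence $\hat\theta$ is optimal if and only if the tight bounds, together with $r$, form a certificate.

Making a bound tight costs exactly its price. So every solution of (1) costs at least the price of some certificate. Conversely, given a certificate $F$, we move its bounds to $\hat\theta$ and keep all others. This is a solution of cost $p(F)$. ■

The next property is the directed form of the known description of circuits in gain graphs [21]. We include the short proof.

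**Property 3.** *An inclusion-minimal certificate $F$ has one of the following forms, where the listed walks partition $F$.*

1. *Cycle: a closed walk of gain $1$.*
2. *Dumbbell: a closed walk $C_1$ at a node $v$ with $g(C_1)>1$, a closed walk $C_2$ at a node $v'$ with $g(C_2)<1$, and a possibly empty walk $P$ from $v$ to $v'$.*
3. *Theta: walks $P_1,P_2$ from $v$ to $v'$ and a walk $P_0$ from $v'$ to $v$ with $g(P_1)<1/g(P_0)<g(P_2)$.*

**Proof:** By minimality, $F$ is connected and is exactly the support of a circulation. Every node of its node set $V$ has an entering and a leaving arc. By Carathéodory's theorem the vectors $\chi_e$, $e\in F\setminus\{r\}$, are linearly independent. Hence $|V|\le|F|\le|V|+1$.

If $|F|=|V|$, then $F$ is a directed cycle, and conservation forces gain $1$. Otherwise one node $v$ has out-degree two, one node $v'$ has in-degree two, and all other in- and out-degrees equal one. Cutting $F$ at $v$ and $v'$ gives one of three configurations.

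- We have $v=v'$ and two closed walks at $v$. By conservation, $1$ is a convex combination of their gains with positive coefficients.
- We have $v\ne v'$, a closed walk at each of them, and a walk from $v$ to $v'$. Conservation at $v$ and $v'$ gives $g(C_1)>1>g(C_2)$.
- We have $v\ne v'$, two walks $P_1,P_2$ from $v$ to $v'$, and a walk $P_0$ back. By conservation, $1/g(P_0)$ is a convex combination of $g(P_1)$ and $g(P_2)$ with positive coefficients.

In the first and third cases the two gains being averaged are different. Otherwise $F$ would properly contain a cycle of gain $1$ through $r$. ■

For unit multipliers only the first form occurs, and we recover Lemma 10 of [10].

## 3 Lower Bounds under $L_1$ Norm

For ordinary tensions, one maximum tension computation solves the inverse problem [10]. We now show that no polynomial algorithm exists for generalized tensions unless P = NP, and we bound the time needed for approximation. We use two standard hypotheses.

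- The *Exponential Time Hypothesis* (ETH) states that 3-SAT needs time exponential in the number of variables. By the sparsification lemma [14] and the textbook reduction to Subset Sum [5], it implies the following. There is a $c>0$ such that Subset Sum with $\nu$ nonnegative integers of $O(\nu)$ bits cannot be solved in time $O(2^{c\nu})$.
- In *$k$-SUM* we are given a target and $k$ lists of $M$ nonnegative integers, each with $O(k\log M)$ bits. We must decide whether the target is a sum of one number from each list. The *$k$-SUM conjecture* (see [1]) states that, for all $k\ge3$ and $\delta>0$, this cannot be done in time $O(M^{\lceil k/2\rceil-\delta})$.

Let $\Gamma_1,\dots,\Gamma_k$ be nonempty finite sets of positive rationals, and let $0<\alpha\le\beta$. The associated ***chain network*** has nodes $s=v_0,v_1,\dots,v_{k+1}=t$ and the following arcs:

- for each $\gamma\in\Gamma_i$, a *list arc* $(v_{i-1},v_i)$ with multiplier $\gamma$ and bounds $[-k-1,\,1]$;
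- two *final arcs* $(v_k,t)$ with multipliers $1/\alpha$ and $1/\beta$ and bounds $[-k-1,\,0]$;
- the arc $a_0=(s,t)$ with multiplier $1$.

The graph is series-parallel. All weights are $1$, and $\hat\theta=0$. In every application below, two parallel arcs have different multipliers. Their bounds confine the potentials of their end nodes, and hence all potentials, so the maximum tension is finite.

**Lemma 4.** *If there are $\gamma_i\in\Gamma_i$ with $\gamma_1\cdots\gamma_k\in[\alpha,\beta]$, then $\mathrm{OPT}\le k$. Otherwise $\mathrm{OPT}\ge k+1$.*

**Proof:** All prices are integers. Upper bounds of list arcs have price $1$, upper bounds of final arcs have price $0$, and lower bounds have price $k+1$.

A certificate of price at most $k$ therefore uses no lower bound. Positive flow on $r$ then forces positive flow through every list, so the certificate contains exactly one arc from each list. By splitting the flow between the final arcs, we can multiply it by exactly the factors in $[1/\beta,1/\alpha]$. Hence a choice of one arc per list extends to a certificate of price $k$ if and only if its product lies in $[\alpha,\beta]$. ■

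**Theorem 5.** *The following hold for IMaxGT on series-parallel graphs with unit weights.*

1. *The problem is strongly NP-hard, and it has no fully polynomial approximation scheme unless P = NP.*
2. *Under ETH there is a $c'>0$ such that, for every fixed $\varepsilon\le1/2$, no $(1+\varepsilon)$-approximation runs in time $O(L^{c'/\varepsilon})$.*
3. *Under the $k$-SUM conjecture, for every fixed $\varepsilon<1/3$, no $(1+\varepsilon)$-approximation runs in time $O(L^{1/(2\varepsilon)-1})$.*

*Parts 2 and 3 remain true if all multipliers lie in $[1-\eta,1+\eta]$, for any fixed $\eta>0$.*

**Proof:** A $(1+\varepsilon)$-approximation with $\varepsilon<1/k$ distinguishes the two cases of Lemma 4.

For part 1, take an instance of Exact Cover by 3-Sets and label its elements by the first primes. For each triple create the list consisting of $1$ and the product of its three primes. For each element with prime $q$ create the list $\{1/q\}$. Put $\alpha=\beta=1$. By unique factorization, a choice has product $1$ if and only if the selected triples form an exact cover. All numerators and denominators are polynomially bounded, which gives strong NP-hardness. Taking $\varepsilon=1/(k+1)$ excludes a fully polynomial scheme.

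For parts 2 and 3, set $k=\lceil1/\varepsilon\rceil-1$, so that $1/\varepsilon-1\le k<1/\varepsilon$. Consider lists $X_1,\dots,X_k$ of nonnegative integers and a target $\tau\ge0$. Let

$$U=\max\Big\{1,\ \tau,\ \sum_i\max X_i\Big\},\qquad K=\max\big\{2U^2,\ \lceil (U+1)/\eta\rceil\big\},$$

and define

$$\Gamma_i=\{1+x/K:x\in X_i\},\qquad\alpha=1+\frac{\tau}{K},\qquad\beta=1+\frac{\tau+1/2}{K}.$$

All multipliers lie in $[1-\eta,1+\eta]$. If numbers $x_i\in X_i$ have sum $x$, then

$$1+\frac xK\ \le\ \prod_{i=1}^k\Big(1+\frac{x_i}K\Big)\ \le\ e^{x/K}\ \le\ 1+\frac xK+\frac{x^2}{K^2}\ \le\ 1+\frac{x+1/2}K.\tag{2}$$

Since $x$ and $\tau$ are integers, the product lies in $[\alpha,\beta]$ if and only if $x=\tau$. So the approximation algorithm decides whether $\tau$ is a sum of one number from each list.

For part 2, divide the $\nu$ numbers of a Subset Sum instance into $k$ almost equal groups. Let $X_i$ consist of the subset sums of group $i$. Then $L\le2^{\nu/k}\nu^{O(1)}$. Since $k\ge1/(2\varepsilon)$, an algorithm with exponent $c'/\varepsilon$ runs in time $2^{2c'\nu}\nu^{O(1)}$. Its exponent is at least $1$, because it must read the lists, so the same bound covers the construction. For $c'=c/3$ this contradicts ETH.

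For part 3 we have $k\ge3$, and a $k$-SUM instance gives $L=O(M\log M)$. The construction takes nearly linear time. Since $\lceil k/2\rceil\ge\max\{2,\ 1/(2\varepsilon)-1/2\}$, the stated running time contradicts the conjecture. ■

## 4 Approximation under $L_1$ Norm

The reduction of Section 3 relies on a gap of one arc among $k$. We now show that the resulting bound is essentially the truth for all networks. The first step is the usual rounding of prices (cf. [12]).

**Lemma 6.** *Let $\delta>0$. Suppose that, for positive integer prices, an algorithm finds a certificate of price at most $\rho\cdot\mathrm{OPT}$ whenever one exists. Then at most $|E|$ calls, with prices at most $|E|/\delta+1$, give the ratio $\rho(1+\delta)$ for arbitrary nonnegative prices.*

**Proof:** Try every price $U$ as the largest price in an optimal certificate $F^*$, and delete the more expensive arcs. If $U=0$, every remaining certificate is optimal, and a call with unit prices finds one. Otherwise let $\Delta=\delta U/|E|$ and $\bar p_e=\lfloor p_e/\Delta\rfloor+1$. Then $p_e\le\Delta\bar p_e\le p_e+\Delta$. For the correct $U$, the output $F$ satisfies

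$$p(F)\le\rho\Delta\,\bar p(F^*)\le\rho\big(p(F^*)+\delta U\big)\le\rho(1+\delta)\mathrm{OPT}.$$ ■

From now on the prices are positive integers. For nodes $v,v'$, a flag $\sigma\in\{0,1\}$ and a budget $B\le p(E)$, the ***class*** $\mathcal W(v,v',\sigma,B)$ consists of the walks from $v$ to $v'$ of price at most $B$. If $\sigma=1$, these walks are also required to use $r$.

In every nonempty class we fix one walk of minimum gain and one of maximum gain. All of them can be computed in time polynomial in $L$ and $p(E)$ by dynamic programming. A state records the current node, the price spent and whether $r$ has been used. The state graph is acyclic because prices are positive.

**Lemma 7.** *Let $\mathcal W=\mathcal W(v,v',\sigma,B)$ be a class with $B\ge1$, let $J\subseteq(0,\infty)$ be an interval, and let $k\ge4$ be even. Suppose that some $P\in\mathcal W$ has $g(P)\in J$. Then we can find walks $Q^-,Q^+$ from $v$ to $v'$, both using $r$ if $\sigma=1$, such that*

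$$[g(Q^-),g(Q^+)]\cap J\ne\emptyset,\qquad p(Q^-\cup Q^+)\le\Big(1+\frac1k+\frac1{k^2}\Big)B.\tag{3}$$

*Here $Q^-\cup Q^+$ is the set of arcs used by either walk. The time is $k^{O(k)}(|E|+n)^{k/2}$ times a fixed polynomial in $L$, $p(E)$ and the encoding length of $J$. If no such $P$ exists, the algorithm returns a pair with the same properties or reports failure.*

**Proof:** A *separator* is a single arc or an empty walk at a node. A *plan* consists of separators $e_1,\dots,e_{k-1}$, flags $\sigma_1,\dots,\sigma_k$, and budgets $B_1,\dots,B_k\in[0,B/k]$ that are multiples of $B/k^3$.

A plan defines classes $\mathcal W_1,\dots,\mathcal W_k$. The class $\mathcal W_j$ leads from the end of $e_{j-1}$ to the start of $e_j$ and has flag $\sigma_j$ and budget $B_j$. The first class starts at $v$ and the last ends at $v'$. The plan is *admissible* if

- all $\mathcal W_j$ are nonempty,
- $\sum_jB_j+\sum_jp(e_j)\le(1+1/k^2)B$, and
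- in case $\sigma=1$, some $e_j$ equals $r$ or some $\sigma_j$ equals $1$.

Let $S_j^-$ and $S_j^+$ be the walks of minimum and maximum gain in $\mathcal W_j$. For $0\le i\le k$, let $Q_i$ be the walk through the separators that uses $S_j^+$ for $j\le i$ and $S_j^-$ for $j>i$. Then

$$g(Q_0)\le g(Q_1)\le\dots\le g(Q_k).$$

The set $Q_{i-1}\cup Q_i$ consists of the arcs of $Q_{i-1}$ and of $S_i^+$. For an admissible plan it therefore satisfies the price bound in (3). So it suffices to find an admissible plan and an index $i$ with

$$[g(Q_{i-1}),g(Q_i)]\cap J\ne\emptyset.\tag{4}$$

We first show that they exist. Write $P=S_1e_1S_2\cdots e_{k-1}S_k$ as follows. For $j<k$, let $S_j$ be the longest prefix of the remaining walk with price at most $B/k$. Let $e_j$ be the next arc, or the empty walk if none is left. Each round exhausts the walk or removes more than $B/k$, so also $p(S_k)\le B/k$.

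Round $p(S_j)$ up to a multiple $B_j$ of $B/k^3$, and let $\sigma_j$ record whether $S_j$ uses $r$. The rounding adds at most $B/k^2$ in total, so this plan is admissible. Since $S_j\in\mathcal W_j$, we have $g(Q_0)\le g(P)\le g(Q_k)$. Hence (4) holds for some $i$.

To find such a plan, enumerate $i$, all budgets, all flags and the middle separator $e_{k/2}$. There are $k^{O(k)}(|E|+n)$ choices. On each side of $e_{k/2}$, list the at most $(|E|+n)^{k/2-1}$ choices of the other separators that give nonempty classes.

Group each list by the total price of its separators and by whether $r$ is among them. Admissibility then depends only on the pair of groups. The number of such pairs is polynomial in $k$ and $p(E)$.

On the side that does not contain segment $i$, the walks $Q_{i-1}$ and $Q_i$ agree. Let $x$ be their gain on that side, and sort each group of that side by $x$. A choice on the other side contributes two gains $x^-\le x^+$, in which we include the gain of $e_{k/2}$. Condition (4) becomes $[xx^-,xx^+]\cap J\ne\emptyset$. This says that $x$ lies in a known interval, so it can be tested against a whole group by binary search. The time bound follows. ■

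**Theorem 8.** *IMaxGT can be approximated within $1+\varepsilon$ in deterministic time*

$$(2/\varepsilon)^{O(1/\varepsilon)}\,m^{1/(2\varepsilon)}\,L^{O(1)},$$

*where the constants are absolute.*

**Proof:** Let $k$ be the least even integer with $k\ge1/\varepsilon+2$, and apply Lemma 6 with $\delta=1/k^2$. For the rounded prices we generate three families of candidates and return the cheapest one. All budgets range over the integers up to $p(E)$.

*Cycles.* Apply Lemma 7 to every class $\mathcal W(t,t,1,B)$ with $J=\{1\}$. If a pair is returned, one unit of flow can be split between $Q^-$ and $Q^+$ so that exactly one unit comes back. Both walks use $r$, so their union is a certificate.

*Dumbbells.* Enumerate $v,v'$ and three classes, leading from $v$ to $v$, from $v$ to $v'$, and from $v'$ to $v'$, with at least one flag equal to $1$. Take the maximum gain walk $C_1$ of the first class, any walk $P$ of the second, and the minimum gain walk $C_2$ of the third. Keep their union if $g(C_1)>1>g(C_2)$. The surplus generated on $C_1$ can be sent along $P$ and absorbed on $C_2$. Every arc of the union then carries positive flow, so the union is a certificate.

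*Thetas.* Enumerate $v,v'$, two classes from $v$ to $v'$ and one class from $v'$ to $v$, with at least one flag equal to $1$. Take the minimum gain walk $P_1$ of the first class and the maximum gain walk $P_2$ of the second. If $g(P_1)<g(P_2)$, apply Lemma 7 to the third class with the open interval $J=(1/g(P_2),\,1/g(P_1))$.

If a pair is returned, one unit leaving $v'$ can be split between $Q^-$ and $Q^+$ so that an amount in $J$ reaches $v$. This amount can be split between $P_1$ and $P_2$, in positive proportions, so that one unit returns to $v'$. The arc $r$ lies on $P_1$, on $P_2$, or on both $Q^-$ and $Q^+$. Hence the union of the four walks is a certificate.

Now take a minimal optimal certificate and decompose it by Property 3. One of the enumerated choices has exactly the end nodes, flags and prices of its walks. Passing to walks of extreme gain preserves the strict inequalities of Property 3. So this choice yields a candidate of price at most $1+1/k+1/k^2$ times the optimum. The overall ratio is at most

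$$\Big(1+\frac1k+\frac1{k^2}\Big)\Big(1+\frac1{k^2}\Big)\le\frac k{k-1}\cdot\frac{(k-1)^2}{k(k-2)}=1+\frac1{k-2}\le1+\varepsilon .$$

The number of enumerated choices is bounded by a fixed polynomial in $m$ and $k$. Since $|E|+n\le4m$ and $k/2<1/(2\varepsilon)+2$, the time bound follows. ■

Under the $k$-SUM conjecture, Theorems 5 and 8 determine the best exponent up to an additive constant.

**Remark 9.** The analogue of Theorem 8 for generalized *flows* is false unless P = NP. This follows from a feedback arc set reduction of the kind used in [11]. Give every arc of a digraph $H$ gain $2$ and capacity $1$. Join every node to a new sink by an arc of gain $1$ and capacity $|A(H)|+1$, and maximize the flow into the sink.

Closing an arc to the sink costs more than closing all of $H$. While the arcs to the sink stay open, the zero flow is maximal if and only if every cycle of $H$ has an arc of capacity $0$. So the cheapest $L_1$ change of capacities is the size of a minimum feedback arc set. That problem has no PTAS unless P = NP, by the standard reduction from vertex cover and [6]. Thus inverse maximum flows and tensions, which behave alike for unit multipliers, differ on generalized networks.

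## 5 Extension to Monotropic Optimization

Güler [10] passes from networks to monotropic programs for cost modifications. We do the same for bound modifications. Consider

$$\text{Maximize }\ b^{\mathsf T}\pi\quad\text{subject to}\quad\ell_j\le a_j^{\mathsf T}\pi\le u_j\ \text{ for all }j.\tag{5}$$

The values $b^{\mathsf T}\pi$ and $a_j^{\mathsf T}\pi$ range over a subspace, so (5) is a monotropic program with linear costs. Its *bound inverse problem* is defined as in (1).

The proof of Lemma 2 uses only linear programming duality. It turns the bound inverse problem into the following ***cone problem***, with one column $a_j$ or $-a_j$ for each finite bound. Given rational columns $\chi_e$, prices $p_e\ge0$ for $e\in E$, and a vector $b$ in the cone of the columns,

$$\text{Minimize }\ p(F)\quad\text{subject to}\quad F\subseteq E,\quad b\in\operatorname{cone}\{\chi_e:e\in F\}.\tag{6}$$

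Conversely, (6) is the unit weight bound inverse problem for the constraints $\chi_e^{\mathsf T}\pi\le p_e$ and the given solution $\pi=0$. Lemma 6 holds for (6) with the same proof.

**Definition 10.** An instance of (6) has ***width*** $d\ge1$ if a set of $d$ rows is given such that $b$ vanishes outside this set and every column has at most two nonzero entries outside it. The rows outside the set are called *ordinary*.

In terms of (5), there are $d$ variables that may appear anywhere, the objective involves only these, and each constraint has at most two further variables. The coefficients may have any signs. IMaxGT has width $2$.

### 5.1 Approximation of the Bound Inverse Problem

In Section 4 only one segment was used twice. The following count will show that at most $2d$ extra segments are needed in general.

**Property 11.** *Let $b=\sum_{e\in F}y_e\chi_e$ with $y>0$, where the $\chi_e$ are linearly independent and have at most two nonzero ordinary entries each. Let $\deg(v)$ be the number of these vectors that are nonzero in row $v$. Let $V$ be the set of ordinary rows of positive degree, and let $F_1$ be the set of vectors with fewer than two nonzero ordinary entries. Then every row in $V$ has entries of both signs, and*

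$$|F_1|+\sum_{v\in V}(\deg(v)-2)\le2d.\tag{7}$$

**Proof:** The first claim holds because $b$ vanishes on $V$. Linear independence gives $|F|\le|V|+d$, and counting entries gives $\sum_{v\in V}\deg(v)\le2|F|-|F_1|$. ■

**Theorem 12.** *The cone problem of width $d$, and hence the corresponding bound inverse problem, can be approximated within $1+\varepsilon$ in deterministic time $(L/\varepsilon)^{O(d/\varepsilon)}$.*

**Proof:** Apply Lemma 6 with $\delta=\varepsilon/3$, and let $k=\lceil6d/\varepsilon\rceil$. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, it suffices to achieve the ratio $1+2d/k$ for the rounded prices.

*Walks.* Regard a column with two nonzero ordinary entries as an edge between these two rows. In this proof a *walk* is a nonempty walk in this multigraph in which consecutive columns have opposite signs in the row where they meet.

Scale the successive columns of a walk $S$ by positive factors so that the first has entry $\pm1$ in the starting row and consecutive ones cancel where they meet. Let $z(S)$ be their sum. The class $(v,v',\sigma,B)$, with $v\ne v'$ and $\sigma=\pm1$, consists of the walks from $v$ to $v'$ of price at most $B$ whose first column has sign $\sigma$ in row $v$. For such a walk, $z(S)$ has entry $\sigma$ in row $v$ and vanishes on all ordinary rows other than $v$ and $v'$.

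*Plans.* A *plan* consists of a set $K\subseteq E$ and classes $(v_i,v_i',\sigma_i,B_i)$, $i=1,\dots,h$, with integer budgets and distinct starting rows $v_i$. Its *value* is $R=p(K)+\sum_iB_i$. We require $h\le|K|\le7d+k$ and $B_i\le R/k$. The plan is *feasible* if $b$ lies in the cone generated by the columns in $K$ and the vectors $z(S)$ of all walks in its classes. There are $(L/\varepsilon)^{O(d/\varepsilon)}$ plans of value at most $p(E)$.

*There is a feasible plan of value* OPT. Let $F$ be a minimal optimal set. Its columns are independent and represent $b$ with coefficients $y>0$. Put into $K$ the columns of $F_1$ and all columns of $F$ that meet an ordinary row of degree at least three. For such rows $\deg(v)\le3(\deg(v)-2)$, so (7) gives $|K|\le6d$.

The other columns of $F$ form row-disjoint paths and cycles on rows of degree two. For each cycle, the partial sum $\sum y_e\chi_e$ vanishes on all ordinary rows. These sums are linearly independent, so there are at most $d$ cycles. Move one column of each cycle to $K$.

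Along each path, keep the longest prefix of price at most $\mathrm{OPT}/k$, move the next column to $K$, and repeat. Each such move accounts for a price above $\mathrm{OPT}/k$, so there are at most $k$ moves in total.

What remains are row-disjoint nonempty paths $S_1,\dots,S_h$, each of price at most $\mathrm{OPT}/k$. Each of their $2h$ end rows meets a column of $K$, so $h\le|K|$. The partial sum $\sum_{e\in S_i}y_e\chi_e$ cancels in the inner rows of $S_i$. Hence $S_i$ is a walk, and this sum is a positive multiple of $z(S_i)$. The classes of the $S_i$, with $B_i=p(S_i)$, complete the required plan.

*Feasibility can be tested in polynomial time.* For class $i$, form an acyclic gain network with nodes $(v,\sigma,B)$ for $0\le B\le B_i$. Here $\sigma$ is the sign that the next column must have in row $v$. A column $e$ joining $v$ and $v'$, with sign $\sigma$ in row $v$, gives the arcs

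$$(v,\sigma,B)\longrightarrow\big(v',\,-\operatorname{sign}\chi_e(v'),\,B+p_e\big)\quad\text{with gain }|\chi_e(v')|/|\chi_e(v)|.$$

A unit of flow entering such an arc stands for the vector $\chi_e/|\chi_e(v)|$. Flow may start at $(v_i,\sigma_i,0)$ and end at any node with first coordinate $v_i'$. It is conserved elsewhere.

By path decomposition, these flows represent exactly the nonnegative combinations of the vectors $z(S)$ of class $i$. Feasibility of a plan is therefore a linear program of polynomial size. For a feasible plan, path decomposition and Carathéodory's theorem give, in polynomial time, a positive representation of $b$ by linearly independent vectors. Each of them is a column of $K$ or a vector $z(S)$ from one of the classes.

*Few classes are used more than once.* Let $n_i$ be the number of vectors from class $i$ in this representation. Property 11 applies to it. The $n_i$ vectors have the same sign in row $v_i$. So if $n_i\ge1$, this row has degree at least $n_i+1$. The rows $v_i$ are distinct and all terms in (7) are nonnegative. Hence

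$$\sum_i\max\{n_i-1,0\}\le2d.$$

The set consisting of $K$ and all columns of the walks used is feasible for (6). Its price is at most

$$p(K)+\sum_in_iB_i\le R+2d\,\frac Rk .$$

Returning the cheapest such set over all plans proves the theorem. ■

**Corollary 13.** *Consider an infeasible system of weak linear inequalities over the reals, with rational coefficients, at most two variables per inequality and nonnegative weights. A minimum weight infeasible subsystem can be approximated within $1+\varepsilon$ in time $(L/\varepsilon)^{O(1/\varepsilon)}$. Even for unit weights, the problem is strongly NP-hard, and the conditional time bounds in parts 2 and 3 of Theorem 5 apply to it.*

**Proof:** By Farkas' lemma, a subsystem of the inequalities $a_j^{\mathsf T}\pi\le u_j$ is infeasible if and only if $(0,-1)$ lies in the cone of its vectors $(a_j,u_j)$. This is a cone problem of width $1$.

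For the lower bounds, take a chain network and replace each list arc by a path of $\lambda$ arcs. The first arc keeps the multiplier, and the others have multiplier $1$. Write down the inequality $\gamma_a\pi_{v'}-\pi_v\le0$ for each arc $a=(v,v')\ne a_0$, and the inequality $\pi_s-\pi_t\le-1$. To ensure infeasibility, add a negative cycle of $\lambda(k+1)+2$ difference constraints on new variables.

Farkas multipliers for the first part form a circulation with $y_r>0$. Its support contains $r$, at least one final arc, and at least one complete path for each list. As in Lemma 4, the optimum is at most $\lambda k+3$ if some product lies in $[\alpha,\beta]$, and at least $\lambda(k+1)+2$ otherwise.

The choice $\lambda=2$ gives strong NP-hardness. For fixed $\varepsilon<1/k$, a large constant $\lambda$ makes the ratio of these two values exceed $1+\varepsilon$. The proof of Theorem 5 then applies. ■

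### 5.2 Lower Bound for the Bound Inverse Problem

Corollary 13 shows that, under ETH, the exponent in Theorem 12 must grow linearly in $1/\varepsilon$. We now show that the factor $d$ is needed as well.

**Theorem 14.** *Under ETH there is an absolute constant $c''>0$ with the following property. For every $d\ge1$ and every fixed $\varepsilon$ that is sufficiently small in terms of $d$, the cone problem of width $d$ has no $(1+\varepsilon)$-approximation running in time $O(L^{c''d/\varepsilon})$.*

**Proof:** Put $c''=c/25$. For $d\le2$ the claim follows from Corollary 13, so let $d\ge3$. By Bertrand's postulate, for small $\varepsilon$ there is a prime $q$ with

$$\frac{d-1}{16\varepsilon}\le q^2\le\frac{d-1}{4\varepsilon}\qquad\text{and}\qquad(d-2)\lceil\log_2(q+1)\rceil\le q.$$

*A redundant system.* Take a Subset Sum instance with $\nu$ numbers, padded with zeros so that $\nu=q^2h$. Arrange its binary variables in blocks $x_P\in\{0,1\}^h$, indexed by the points $P$ of the affine plane $\mathbb F_q^2$. Fix $d-2$ parallel classes of lines. For each line $\Lambda$ in these classes, add blocks $z_{\Lambda,i}\in\{0,1\}^h$, $0\le i<\lceil\log_2(q+1)\rceil$, and the vector equation

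$$\sum_{P\in\Lambda}x_P=\sum_i2^iz_{\Lambda,i}.\tag{8}$$

There are $k\le2q^2$ blocks in total. Call them $\xi_1,\dots,\xi_k$, and write (8) together with the Subset Sum equation as

$$\sum_{i=1}^kW_i\xi_i=\omega.\tag{9}$$

This system has $\mu\le\nu+1$ equations. If the Subset Sum instance is solvable, then (9) has a binary solution.

Conversely, suppose that (9) has a solution with entries in $[0,1]$ and at most $d-2$ nonintegral blocks. If some $x_P$ were nonintegral, each of the $d-2$ equations (8) for the lines through $P$ would contain another nonintegral block. These equations share only the block $x_P$, so there would be at least $d-1$ nonintegral blocks. Hence all $x_P$ are binary, and the Subset Sum instance is solvable.

*Compression to $d-1$ equations.* Let $H=2^{O(\nu)}$ be the largest sum of absolute values in a row of $(W_1,\dots,W_k,\omega)$. Following Gabizon and Raz [8], set

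$$\Phi=\big(X^{ij}\big)_{1\le i\le d-1,\ 1\le j\le\mu},\qquad X=1+(d-1)!\,(\mu H)^{d-1}.$$

We claim that $\Phi$ is injective on every subspace spanned by at most $d-1$ integer vectors with entries of absolute value at most $H$.

Choose a basis of $\rho\le d-1$ of these vectors, and read them as coefficient vectors of polynomials $f_1,\dots,f_\rho$ in the monomials $x,\dots,x^\mu$. It suffices to show that $\det\big(f_l(X^i)\big)_{i,l\le\rho}\ne0$.

Treat $X$ first as an indeterminate. After invertible column operations, the polynomials have distinct degrees $j_1<\dots<j_\rho$. By the rearrangement inequality, only the identity permutation then attains the highest degree $\sum_i ij_i$ in the determinant. So the original determinant is a nonzero polynomial. Its coefficients are integers of absolute value at most $\rho!(\mu H)^\rho$. A positive integer root would divide the lowest nonzero coefficient, so the chosen $X$ is not a root. This proves the claim.

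*The cone problem.* There are rows $1,\dots,k$ and $d-1$ further rows. Rows $2,\dots,k$ are ordinary. For each block $i$ and each $\xi\in\{0,1\}^h$, create a column of price $1$. It has entry $1$ in row $i$, entry $-1$ in row $i+1$ if $i<k$, and the vector $\Phi W_i\xi$ in the further rows. Let $b=(1,0,\dots,0;\,\Phi\omega)$, and add $b$ itself as a column of price $k+d-1$. This instance has width $d$ and length $L\le2^{\nu/q^2}\nu^{O(1)}$.

If the Subset Sum instance is solvable, then $\mathrm{OPT}\le k$. Conversely, suppose $\mathrm{OPT}\le k+d-2$. Then the extra column is not used, and the first $k$ rows force the coefficients in each block to sum to $1$. They define convex combinations $\xi_i\in[0,1]^h$, of which at most $d-2$ are nonintegral. The vector $\zeta=\sum_iW_i\xi_i-\omega$ satisfies $\Phi\zeta=0$.

Pick one used vector $\xi_i^0$ in each block. Then $\zeta$ lies in the span of $\sum_iW_i\xi_i^0-\omega$ and of the at most $d-2$ vectors $W_i(\xi-\xi_i^0)$ belonging to the other used columns. By the claim, $\zeta=0$. So (9) holds, and the Subset Sum instance is solvable.

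Since $\varepsilon k\le2\varepsilon q^2<d-1$, a $(1+\varepsilon)$-approximation distinguishes $\mathrm{OPT}\le k$ from $\mathrm{OPT}\ge k+d-1$. Moreover,

$$\frac{d}{\varepsilon q^2}\le\frac{16d}{d-1}\le24 .$$

A running time of $O(L^{c''d/\varepsilon})$ would therefore solve Subset Sum in time $2^{24c\nu/25}\nu^{O(1)}$, contrary to ETH. ■

## 6 Conclusion and Future Work

Unless P = NP, the polynomial solvability of the inverse maximum tension problem [10] does not extend to generalized tensions. What remains is an approximation scheme with exponent $1/(2\varepsilon)+O(1)$, which is optimal up to an additive constant under the $k$-SUM conjecture. For linear monotropic programs of width $d$ the exponent is $O(d/\varepsilon)$. Under ETH, this order is optimal once $\varepsilon$ is small in terms of $d$.

We have not determined the additive constant for IMaxGT or the leading constant for general width. In particular, for infeasible subsystems with two variables per inequality, we do not know whether the exponent $1/(2\varepsilon)+O(1)$ can be attained. There a segment has a right-hand side as well as a gain, so it can no longer be represented by two extreme walks.
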